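# Exact Limits of Dual-Based Planning for Timely Truck Transportation with Speed Headroom

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the route and speed planning of a truck that must minimize its emission and meet a hard deadline. The practical method for this problem is a dual heuristic, whose known error bound is available only after the run. We determine its exact worst-case ratio, and how far that ratio can be improved by shortest-path computations, under two assumptions: i) multiplying the speed by $z>1$ multiplies the emission rate by at most $Jz^k$, where $J$ accounts for jumps at gear and injection switches; ii) the dual-optimal plans keep some headroom below the speed limits, except during a bounded share of the trip. The ratio is an explicit number $R$ that grows linearly in $J$. Re-timing one plan that the heuristic discards lowers it to an explicit number $\Gamma$, asymptotic to $\sqrt R/2$ as $J\to\infty$. We prove that $\Gamma$ is exactly the worst-case duality gap. Moreover, an algorithm that sees the topology only through shortest-path calls needs $\Omega(M)$ calls on $M$-edge networks to achieve any fixed ratio below $\Gamma$. For jump-free polynomial rates, ample headroom and unrestricted deadlines, $\Gamma$ equals Pigou's constant from selfish routing, about $1.626$ for cubic rates.

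**Index Terms**—Timely transportation, emission, duality gap, approximation ratio, query lower bound

## I. INTRODUCTION

Trucks carry over 70% of the domestic freight tonnage of the United States, and heavy-duty trucks cause about one sixth of its NOx emission (see [1]). Su et al. [1] reduce this emission by planning a truck's route and speeds together under a deadline. Their engine model includes gear shifts and changes of fuel injection strategy, so the emission rate jumps at certain speeds.

Their algorithm puts a price $\lambda$ on time, computes a shortest path for that price, and adjusts the price by bisection. They bound its excess emission by $\lambda$ times the unused time. This certifies a given run, but it leaves three questions open. How large can the error be? How does it depend on the jumps? Can a better use of shortest-path computations reduce it?

We answer these questions for instances with bounded growth of the emission rate and with speed headroom, as defined in Sec. III. Without headroom the duality gap is unbounded (Remark 3). Our **contributions**, for this class of instances, are as follows.

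▷ We find the exact worst-case ratio $R$ of the dual heuristic. For cubic growth, ample headroom and unrestricted deadlines, it is $3$ without jumps and about $11.2$ with a jump of factor two. The worst-case networks satisfy the piecewise convex and staircase assumptions of [1], with at most one switching speed.

▷ We give a modification that uses no further shortest-path call and has exact worst-case ratio $\Gamma$. In the two cases above, $\Gamma$ is about $1.63$ and $2.17$. We show that $\Gamma$ is also the worst-case duality gap, so no algorithm can certify a better ratio against the dual bound.

▷ We show that beating $\Gamma$ by a fixed amount takes a number of shortest-path calls linear in the network size, when the topology is accessible only through such calls. This holds for arbitrary adaptive and randomized positive weights. If the topology is known but identical roads receive identical weights, every sufficiently good route can be preceded by exponentially many shorter ones.

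## II. RELATED WORK

**Restricted shortest paths.** For fixed speeds, the Lagrangian method goes back to Handler and Zang [2], who close the gap by ranking paths. Bazgan et al. [3] determine how well weighted-sum optima approximate multiobjective problems. In our setting, such bicriteria guarantees may violate the deadline. We keep the deadline exact and pay for it through speed.

**Path and speed optimization.** Deng et al. [4] treat convex fuel rates. They give the dual heuristic and a fully polynomial-time approximation scheme (FPTAS), which they find too slow for national networks. Su et al. [1], the closest work to ours, extend the heuristic to discontinuous rates and show that two speeds per segment suffice. We use their idea of mixing two speeds in Lemma 3. Frangioni et al. [5] study a related Lagrangian bound for delay-constrained packet routing and assess its strength computationally. We know of no earlier determination of the worst-case ratio or duality gap in the model studied here.

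**Other related studies.** Roughgarden [6] proved that the price of anarchy for polynomial latencies of degree $k-1$ with nonnegative coefficients is Pigou's constant
$$\bigl(1-(k-1)k^{-k/(k-1)}\bigr)^{-1}. \tag{1}$$
See also Correa et al. [7]. Gairing et al. [8] use the underlying quantity to analyze a best-of-two algorithm with uniform scaling for network design. Our algorithm is similar in spirit, although our problem has a single vehicle and no equilibrium.

| Method | Jumps | Guarantee | Matching lower bound |
|---|---|---|---|
| FPTAS [4] | no | $1+\epsilon$, by dynamic programming | not applicable |
| Dual heuristic [4] | no | after the run | none |
| Dual heuristic [1] | yes | after the run | none |
| This work (bounded growth, headroom) | yes | $R$ and $\Gamma$ | duality gap and number of calls |

TABLE I: Guarantees for path and speed planning under a deadline.

## III. MODEL AND PROBLEM FORMULATION

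### A. Plans and the Dual Problem

The network is a directed graph with $M$ edges, in which parallel edges are allowed. Edge $e$ has a length $D^e>0$ and speed limits $0<r_l^e\le r_u^e<\infty$. Its emission rate $f^e$ is positive and lower semicontinuous on $[r_l^e,r_u^e]$. This covers the staircase functions of [1].

A *leg* $(e,r,\tau)$ drives on $e$ at a legal speed $r$ for time $\tau>0$ and emits $\tau f^e(r)$. A *plan* $X$ consists of a simple origin–destination route and finitely many legs that cover it. Write $c(X)$ and $t(X)$ for its emission and time. The plan is *feasible* if $t(X)\le T$, and OPT is the least emission of a feasible plan. Let $T_f$ be the least time of any plan. As in [1], $T/T_f$ is the *delay factor*. We assume that it exceeds one.

For $\lambda\ge0$, define
$$L(\lambda)=\min_X\ \bigl[c(X)+\lambda\,(t(X)-T)\bigr],\qquad L^*=\max_{\lambda\ge0}L(\lambda)\le \mathrm{OPT}.$$
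A minimizing plan is *$\lambda$-optimal*. A leg contributes $(f^e(r)+\lambda)/r$ per unit length to $c+\lambda t$. Hence a plan is $\lambda$-optimal exactly when each leg attains the minimum in
$$w^e(\lambda)=D^e\min_{r}\frac{f^e(r)+\lambda}{r} \tag{2}$$
and its route is shortest for the weights $w^e(\lambda)$.

A *bracket* $(\lambda,A,B)$ consists of two $\lambda$-optimal plans with $t(A)<T<t(B)$. The following fact is standard.

**Lemma 1.** *Either some feasible $\lambda$-optimal plan $X$ has $\lambda(T-t(X))=0$, so that $c(X)=L^*=\mathrm{OPT}$, or a bracket exists. The price of a bracket is the unique maximizer of $L$.*

*Proof.* See Appendix A. □

We write DH for the dual heuristic [1, Algorithm 1] with exact subproblems and zero bisection tolerance. It returns the plan $X$ of Lemma 1 or the early plan $A$ of a bracket. Remark 2 treats positive tolerance.

### B. The Instance Class

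Fix $k>1$, $J\ge1$, $\sigma>1$, $\beta\in[0,1)$ and $\rho>1$. Call a leg $(e,r,\tau)$ *capped* if $\sigma r>r_u^e$. The class $\mathcal I$ consists of the instances with the following properties.

- **Bounded growth:** $f^e(zr)\le Jz^kf^e(r)$ whenever $z>1$ and both speeds are legal on $e$.
- **Headroom:** for some maximizer $\lambda^*$ of $L$, every $\lambda^*$-optimal plan spends at most $\beta T$ time on capped legs.
- **Delay factor:** $T/T_f\le\rho$.

For example, bounded growth holds if $f^e$ is a polynomial of degree at most $k$ with nonnegative coefficients, multiplied by a mode-dependent factor in $[1,J]$. The parameter $\beta$ allows for congested roads on which the truck cannot speed up.

The parameters $\beta$ and $\rho$ enter our bounds only through
$$a=\frac{\sigma(1-\beta\rho)}{\rho(1-\beta)},\qquad b=1-a .$$
**Throughout, we assume $0<a<1$.** For $\beta=0$ this says $\sigma<\rho$.

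### C. The Constants

Let
$$S=\inf_{1<z\le\sigma}\frac{Jz^k-1}{z-1}\ \ge k .$$
If $J>1$, let $p\in(1,\sigma]$ attain the infimum. If $J=1$, then $S=k$ and we set $p=1$. Define
$$h(z)=\begin{cases}1+S(z-1),&1\le z\le p,\\ Jz^k,&p<z\le\sigma.\end{cases}$$
We always have $Jp^k=1+S(p-1)$. If $p<\sigma$, then also $S=Jkp^{k-1}$, by the first-order condition when $J>1$ and directly when $J=1$. So $h$ is convex and continuously differentiable. Checking the two pieces gives
$$1+S(z-1)\le h(z)\le Jz^k,\qquad zh'(z)/h(z)\le S. \tag{3}$$

Put $Q(y)=h(y)/y$ for $1\le y\le\sigma$, and $Q(y)=\infty$ for $y>\sigma$. Our two constants are
$$R=1+b(S-1),\qquad \Gamma=\max\Bigl\{K,\ \max_{1\le y\le\sigma}g(y)\Bigr\},$$
where
$$K=1+\frac{b(S-1)}{1+S(\sigma-1)},\qquad g(y)=\frac{y-a}{y-1+b/Q(y)} .$$
Sec. VII evaluates them.

## IV. SPEED PLANNING

We need two facts about a single leg. First, if the truck could drive faster but chooses not to, the price of time cannot be large.

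**Lemma 2.** *Under bounded growth, an uncapped leg $(e,r,\tau)$ of a $\lambda$-optimal plan satisfies $\lambda\le(S-1)f^e(r)$.*

*Proof.* For $1<z\le\sigma$, the speed $zr$ is legal. By (2),
$$\frac{f^e(r)+\lambda}{r}\le\frac{Jz^kf^e(r)+\lambda}{zr}.$$
This rearranges to $\lambda\le\bigl(\frac{Jz^k-1}{z-1}-1\bigr)f^e(r)$. Take the infimum over $z$. □

Second, a small saving of time has a small cost, even at a jump.

**Lemma 3.** *Under bounded growth, for $1\le y\le\sigma$, the distance of an uncapped leg $(e,r,\tau)$ can be covered in time $\tau/y$ with emission at most $Q(y)\,\tau f^e(r)$.*

*Proof.* The case $y=1$ is trivial. If $y>p$, drive at speed $yr$, where the rate is at most $h(y)f^e(r)$.

If $1<y\le p$, drive at $pr$ for a fraction $(y-1)/(p-1)$ of the time and at $r$ for the rest. The average speed is $yr$, and the average rate is at most
$$\Bigl(1+\frac{y-1}{p-1}(Jp^k-1)\Bigr)f^e(r)=h(y)f^e(r).$$
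In both cases, multiply by the time $\tau/y$. □

**Remark 1.** The weights (2) do not depend on whether several speeds per edge are allowed. Each minimizer $r$ gives a supergradient $D^e/r$ of the concave function $w^e$, so the minimizer is unique for all but countably many $\lambda$. Apart from ties, DH therefore gains nothing from mixing speeds.

In [1], the version with mixed speeds is reported to save up to 32% over the constant-speed version. The latter solves its subproblem by golden-section search, although the objective need not be unimodal. We have not rerun that experiment, but by the argument above the difference must come from inexact subproblem solutions or from ties. Mixed speeds do matter for the algorithm below (Remark 4).

## V. A RE-TIMED DUAL ALGORITHM WITH AN EXACT PERFORMANCE GUARANTEE

### A. The Algorithm

DH discards the late plan $B$, even if it is cheap and only slightly late. We speed it up instead.

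**Algorithm 1: Re-timed heuristic (RH)**

1. Run DH. If it ends without a bracket, return its plan. Otherwise let $(\lambda,A,B)$ be the bracket.
2. Freeze the capped legs of $B$. Freeze further legs, splitting one if necessary, until the frozen time is exactly $\beta T$.
3. Set $y=(t(B)-\beta T)/((1-\beta)T)>1$. If $y>\sigma$, return $A$.
4. Apply Lemma 3 with factor $y$ to every unfrozen leg. This gives a plan $B'$ with $t(B')=T$.
5. Return the cheaper of $A$ and $B'$.

One may instead optimize the speeds on both routes exactly. That is at least as good and needs no knowledge of the parameters.

**Theorem 1.** *Over the class $\mathcal I$,*
$$\sup\frac{c(\mathrm{DH})}{\mathrm{OPT}}=R,\qquad \sup\frac{c(\mathrm{RH})}{\mathrm{OPT}}=\sup\frac{\mathrm{OPT}}{L^*}=\Gamma .$$

We reduce both directions to one problem in two variables.

**Lemma 4.** *For $y>1$ and $0\le x\le(S-1)/y$, put*
$$\ell=1+x(y-1),\qquad v=1+x(y-a).$$
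*Then $\sup v/\ell=R$ and $\sup\min\{v,Q(y)\}/\ell=\Gamma$. Both suprema are unchanged if we require $0<x<(S-1)/y$.*

*Proof.* See Appendix B. □

### B. Upper Bounds

**Proposition 1.** *Every instance in $\mathcal I$ satisfies $c(\mathrm{DH})\le RL^*$ and $c(\mathrm{RH})\le\Gamma L^*$.*

*Proof.* By Lemma 1, we may assume that DH ends with a bracket $(\lambda,A,B)$. Its price is the unique maximizer of $L$, so the headroom condition applies to $A$ and $B$.

Put $U=(1-\beta)T$. Let $c_0\ge0$ and $c_1>0$ be the emissions of the frozen and unfrozen legs of $B$. The unfrozen legs take time $yU$. Summing Lemma 2 over them, weighted by their durations, gives $\lambda yU\le(S-1)c_1$. Thus $x=\lambda U/c_1$ lies in the range of Lemma 4.

Multiplying every uncapped speed of $A$ by $\sigma$ gives a legal plan. The capped legs of $A$ take time at most $\beta T$, so
$$T/\rho\le T_f\le\beta T+\frac{t(A)-\beta T}{\sigma}.$$
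Hence $t(A)\ge\beta T+aU$. Since $t(B)=\beta T+yU$, we obtain
$$\begin{aligned}
L^*&=c(B)+\lambda(t(B)-T)=c_0+c_1\ell,\\
c(A)&=c(B)+\lambda(t(B)-t(A))\le c_0+c_1v,\\
c(B')&\le c_0+c_1Q(y)\qquad\text{if }y\le\sigma .
\end{aligned}$$
Lemma 4 gives $v\le R\ell$ and $\min\{v,Q(y)\}\le\Gamma\ell$. Both claims follow because $R,\Gamma\ge1$. □

**Remark 2.** With tolerance $\epsilon_\lambda$, bisection on $[0,\lambda_{\max}]$ makes $O(\log(\lambda_{\max}/\epsilon_\lambda))$ shortest-path calls. Suppose it ends with a late $\lambda$-optimal plan $B$ and a feasible $\lambda'$-optimal plan $A$, where $\lambda\le\lambda'\le\lambda+\epsilon_\lambda$. Then
$$c(A)\le c(B)+\lambda(t(B)-t(A))+\epsilon_\lambda t(B).$$
If both plans spend at most $\beta T$ on capped legs, the same proof applies with $L(\lambda)$ in place of $L^*$. It gives both bounds with an additive term $\epsilon_\lambda t(B)$.

### C. Worst-Case Networks

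Fix $y>1$, $0<x<(S-1)/y$ and a positive integer $n$. Take $\ell$ and $v$ from Lemma 4. On the speed range $[1/2,\sigma]$, let
$$F(r)=\begin{cases}r,&r\le1,\\ Jr^k,&r>1.\end{cases}$$
For $J>1$, this function switches at $r=1$ from the convex function $\max\{r,r^k\}$ to $J$ times that function, so it is a staircase in the sense of [1]. For $J=1$ it is convex. In both cases it has bounded growth.

We use two types of edge, both with speed limits $[1/2,\sigma]$.

| Type | Length | Emission rate | Emission at speed 1 |
|---|---|---|---|
| 1 | $a/n$ | $(v/a)F$ | $v/n$ |
| 2 | $y/n$ | $F/y$ | $1/n$ |

*Chain $i$* consists of $n$ stages in series. Each stage is a nonempty bundle of parallel edges of type $i$. A *base network* consists of chains 1 and 2 in parallel.

An *augmented network* has in addition a third, internally disjoint path $C$ with $n_1$ edges of type 1 and $n_2$ edges of type 2, where
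$$\theta=\frac{y-1}{y-a}\in(0,1),\qquad n_1=\lceil\theta n\rceil,\qquad n_2=n+1-n_1 .$$
The path $C$ mixes the two types in the proportion that just meets the deadline. It has one edge more than a route through a chain, and this hides it from the dual.

The deadline is $T=1/(1-\beta)$. If $\beta>0$, all routes begin with a common entry edge that has both speed limits equal to 1, length $\beta T$ and emission $\delta=1/n$. If $\beta=0$, we omit this edge and set $\delta=0$. In either case, one unit of time remains for the rest of the route.

**Lemma 5.** *Base and augmented networks belong to $\mathcal I$ and have the following properties.*

*(i) $L^*=\ell+\delta$. Every feasible plan that is $\mu$-optimal for some $\mu\ge0$ emits at least $v$.*

*(ii) Every feasible plan through a chain emits at least $\min\{v,Q(y)\}$.*

*(iii) In augmented networks, $\mathrm{OPT}\le\ell+o(1)$ as $n\to\infty$, uniformly in the bundle sizes.*

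*Proof.* See Appendix C. □

*Proof of Theorem 1.* The upper bounds follow from Proposition 1 and $L^*\le\mathrm{OPT}\le c(\mathrm{RH})$.

For the lower bounds, apply Lemma 5. In a base network,
$$\mathrm{OPT}/L^*\ge\min\{v,Q(y)\}/(\ell+\delta).$$
In an augmented network, DH emits at least $v$ and $\mathrm{OPT}\le\ell+o(1)$. Appendix C shows that both plans of the bracket run through chains, so RH emits at least $\min\{v,Q(y)\}$. Let $n\to\infty$ and take the suprema of Lemma 4. □

**Remark 3 (headroom cannot be dropped).** Take a base network with $\beta=0$ and $a=1/\rho$, lower the upper speed limit to 1, and allow any $x>0$. The delay factor is $\rho$, and the two chains at speed 1 still form a bracket at price $x$. Chain 2 is now infeasible, so $\mathrm{OPT}/L^*=v/\ell$. This tends to $1+(1-1/\rho)x$ as $y\downarrow1$, which is unbounded in $x$.

**Remark 4 (mixed speeds cannot be dropped).** Take a base network with $\beta=0$ and $n=1$, and let $y\downarrow1$ and $x\to S-1$. Then $\mathrm{OPT}\le Q(y)\to1$. A feasible constant-speed plan emits at least $v\to R$ on chain 1 and at least $J$ on chain 2. So every algorithm that uses one speed per edge has ratio at least $\min\{R,J\}$.

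## VI. LOWER BOUNDS FOR SHORTEST-PATH METHODS

Theorem 1 leaves open whether other edge weights could expose a better route. We now allow all positive weights.

An *oracle algorithm* knows the deadline and the labelled list of edges, with their lengths, speed limits and rates. It does not know their endpoints. In each call it submits positive edge weights and receives a shortest route, with ties broken lexicographically by labels. It may be adaptive and randomized, its other computation is unlimited, and it may output a route that no call returned. DH and RH are oracle algorithms.

**Theorem 2.** *For every $\gamma\in[1,\Gamma)$ there is $\eta>0$ such that, for infinitely many $M$, some distribution on $M$-edge instances in $\mathcal I$ has the following property. Every oracle algorithm making at most $\eta M$ calls returns a feasible plan of emission at most $\gamma\,\mathrm{OPT}$ with probability at most $1/3$.*

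*Proof.* By Lemmas 4 and 5, we can fix $x,y,n$ so that, for all bundle sizes, every feasible plan of emission at most $\gamma\,\mathrm{OPT}$ in an augmented network uses $C$.

*The distribution.* Let $N\ge\max\{n+1,6\}$. For each type, take $n$ *fixed* edges, one per stage, and $N$ *movable* edges. Place each movable edge in an independent, uniformly random stage of its chain. This gives a base network $G_0$.

Independently, for $i=1,2$, choose a uniformly random set of $n_i$ movable edges of type $i$. Remove the chosen edges from their stages and join them to form $C$. This gives the augmented network $G_1$, which is our random instance. The two networks have the same labelled edge list, of size $M\le2(N+n)+1\le4N$.

*Scanning.* Fix the algorithm's random bits and run it on $G_0$ for at most $q$ calls. For each call and each type $i$, scan the edges of that type in increasing order of (weight, label), revealing their stages. Stop as soon as all $n$ stages have appeared in this scan. Let $\tau_i>0$ be the last weight scanned.

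The scanned edges include the first edge of every stage in this order, so they determine the answer to the call. Ignoring the common entry edge, that answer has weight at most $n\min\{\tau_1,\tau_2\}$.

Condition on everything revealed earlier. The scan order is then fixed, and the stages of the movable edges not yet scanned are independent and uniform. The scan stops no later than when the newly revealed edges alone cover all stages. By the coupon collector bound, it reveals at most $n\sum_{j\le n}1/j\le n^2$ new movable edges in expectation. Over the whole run, the expected number of scanned movable edges of each type is thus at most $qn^2$.

*Coupling.* The edge set of $C$ is independent of the run on $G_0$. So it contains a scanned edge with probability at most $(n+1)n^2q/N$. Since $1\le n_1<N$, the output of the run uses exactly the edges of $C$, apart from the entry edge, with probability at most $1/\binom N{n_1}\le1/N$.

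Suppose neither event occurs. At each call, all scanned edges are still in their stages in $G_1$. Every type-$i$ edge of $C$ is unscanned and so has weight at least $\tau_i$. Hence $C$ has weight at least $(n+1)\min\{\tau_1,\tau_2\}$ and is not shortest.

By induction on the calls, the runs on $G_0$ and $G_1$ coincide, and their common output does not use $C$. The success probability on $G_1$ is therefore at most
$$\frac{(n+1)n^2q+1}{N}.$$
This is at most $1/3$ when $q\le M/(24(n+1)n^2)$. Averaging over the random bits completes the proof. □

Ranking paths, as in [2], is also slow when the topology is known.

**Theorem 3.** *For every $\gamma\in[1,\Gamma)$ and infinitely many $M$, some $M$-edge instance in $\mathcal I$ has the following property. Take any positive weights under which edges with equal length, speed limits and rate have equal weight. Then every route that carries a feasible plan of emission at most $\gamma\,\mathrm{OPT}$ is strictly heavier than at least $2^{(M-2)/5}$ other routes.*

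*Proof.* Choose $x,y$ as above and any sufficiently large $n$. Take the augmented network with two edges per stage, so that $M\le5n+2$. Only the route through $C$ qualifies. Let $w$ be the smaller of the weights of the two types. Apart from the entry edge, $C$ weighs at least $(n+1)w$, while all $2^n$ routes through one of the chains weigh $nw$. □

These theorems restrict classes of methods and are not hardness-of-approximation results. The FPTAS of [4] runs a dynamic program on the graph and lies outside both classes.

## VII. PERFORMANCE EVALUATION

We now evaluate the constants. The *free-flow regime* means that $\beta=0$, the delay factor is unrestricted, and $\sigma$ is sufficiently large in terms of $k$ and $J$.

**Corollary 1.**

*(i) Fix $k,\sigma,\beta,\rho$. As $J\to\infty$, we have $R=\Theta(J)$ and $\Gamma/\sqrt R\to1/2$.*

*(ii) In the free-flow regime, the suprema in Theorem 1 are*
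$$R=S=\inf_{z>1}\frac{Jz^k-1}{z-1},\qquad
\Gamma=\begin{cases}\Bigl(1-\frac{k-1}{k}\bigl(\frac Jk\bigr)^{1/(k-1)}\Bigr)^{-1},&S\le k^2,\\[6pt] \frac{1+\sqrt S}{2},&S\ge k^2.\end{cases}$$

*(iii) For $J=1$, the values in (ii) are $k$ and Pigou's constant (1). They remain exact if all rates have the form $\alpha^er+\kappa r^k$, with $\alpha^e\ge0$ and a common $\kappa>0$.*

*Proof.* See Appendix D. □

Part (iii) describes one truck with a fixed drag coefficient on roads that differ in grade or rolling resistance. In the correspondence with selfish routing, speed plays the role of flow, and emission per unit length plays the role of latency.

| $J$ | $R$, free flow | $\Gamma$, free flow | $R$, $\sigma=1.2$, $\rho=1.5$ | $\Gamma$, $\sigma=1.2$, $\rho=1.5$ |
|---|---|---|---|---|
| 1 | 3.00 | 1.63 | 1.40 | 1.25 |
| 2 | 11.20 | 2.17 | 3.26 | 1.65 |
| 4 | 24.87 | 2.99 | 6.71 | 1.94 |

TABLE II: Worst-case ratios for $k=3$ and $\beta=0$, rounded to two decimals.

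These values are worst cases over all networks in the class. They are consistent with the near-optimal behavior reported on the US highway network [1].

## VIII. CONCLUSION

Under bounded growth and speed headroom, the worst-case ratio of the dual heuristic is linear in the jump factor of the emission curve. Re-timing the late plan reduces this dependence to a square root. The resulting ratio equals the worst-case duality gap, and an oracle algorithm needs linearly many shortest-path calls to improve on it by any fixed amount. It remains open whether linearly many calls suffice, and what the exact constants are for trips with several deadlines.

## IX. APPENDIX

### A. Proof of Lemma 1

Plan times are bounded, so $L$ is Lipschitz. Since $T>T_f$, we have $L(\lambda)\to-\infty$ as $\lambda\to\infty$. Hence $L$ has a maximizer $\lambda^*$. If $X$ is $\mu$-optimal, then
$$L(\mu)\le L(\lambda^*)\le L(\mu)+(\lambda^*-\mu)(t(X)-T).$$
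So $t(X)\le T$ when $\mu>\lambda^*$, and $t(X)\ge T$ when $\mu<\lambda^*$.

By (2), we may choose these plans with one speed per edge. Such plans form a compact set on which $t$ is continuous and $c$ is lower semicontinuous. Letting $\mu\downarrow\lambda^*$ along a subsequence gives a $\lambda^*$-optimal plan $A$ with $t(A)\le T$. If $\lambda^*>0$, letting $\mu\uparrow\lambda^*$ gives a $\lambda^*$-optimal plan $B$ with $t(B)\ge T$. If $\lambda^*=0$ or one of these times equals $T$, the first alternative holds. Otherwise we have a bracket.

For any bracket $(\lambda,A,B)$, the plan $A$ shows that $L(\mu)<L(\lambda)$ for $\mu>\lambda$. The plan $B$ shows the same for $\mu<\lambda$. □

### B. Proof of Lemma 4

We have
$$\frac v\ell=1+\frac{bx}{1+x(y-1)} .$$
This increases in $x$. At $x=(S-1)/y$ it equals
$$1+\frac{b(S-1)}{1+S(y-1)},$$
which decreases in $y$. So the supremum of $v/\ell$ is $R$ over $y>1$, and it is $K$ over $y>\sigma$, where $Q=\infty$.

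Now let $1<y\le\sigma$ and $m=\min\{v,Q(y)\}$. Then
$$(y-a)\ell=(y-1)v+b\ \ge\ m\bigl(y-1+b/Q(y)\bigr).$$
Thus $m/\ell\le g(y)$, with equality if $v=Q(y)$, that is, if
$$x=\frac{Q(y)-1}{y-a}. \tag{4}$$

It remains to show that this $x$ is admissible when $y$ maximizes $g$. Write $1/g=1-b\psi$, where
$$\psi(y)=\frac{1-1/Q(y)}{y-a}.$$
We have $\psi(1)=0$ and, by (3), $\psi>0$ on $(1,\sigma]$. So a maximizer $y$ exceeds 1, and the left derivative of $\psi$ there is nonnegative. This says
$$\frac{Q(y)-1}{y-a}\le\frac{Q'(y)}{Q(y)} .$$
By (3) and (4),
$$xy\le\frac{yQ'(y)}{Q(y)}=\frac{yh'(y)}{h(y)}-1\le S-1,$$
as required.

Finally, both ratios are continuous in $x$ for fixed $y$. Excluding the endpoints of the range of $x$ therefore does not change the suprema. □

### C. Proof of Lemma 5

*Membership and (i).* Each edge type has rate $\kappa F$ with $\kappa\ge1/y$, so $0<x<\kappa(S-1)$. For $r<1$,
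$$\frac{\kappa F(r)+x}{r}=\kappa+\frac xr>\kappa+x.$$
For $r>1$, (3) gives
$$\frac{\kappa F(r)+x}{r}\ge\kappa+x+\frac{r-1}{r}\bigl(\kappa(S-1)-x\bigr)>\kappa+x .$$
So speed 1 is the unique minimizer in (2) at price $x$. The two types then have the same weight,
$$\frac{v+xa}{n}=\frac{1+xy}{n}.$$

Since $C$ has $n+1$ edges, the $x$-optimal plans are exactly the chain routes driven at speed 1. Let $A$ and $B$ be such plans on chains 1 and 2. They spend times $a<1$ and $y>1$ on their chains, so $(x,A,B)$ is a bracket. Therefore $x$ is the unique maximizer of $L$, and $L^*=\delta+1+x(y-1)=\delta+\ell$.

In these plans only the entry edge is capped, so the headroom condition holds. The fastest plan uses chain 1 at speed $\sigma$ and takes time $\beta T+a/\sigma=T/\rho$. Hence the network belongs to $\mathcal I$.

Let $X$ be feasible and $\mu$-optimal. For $Y\in\{A,B\}$, adding the optimality inequalities of $X$ and $Y$ gives
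$$(\mu-x)\bigl(t(X)-t(Y)\bigr)\le0.$$
If $\mu<x$, then $t(X)\ge t(B)>T$, which is impossible. If $\mu=x$, then $X$ uses chain 1 at speed 1 and emits $v+\delta$. If $\mu>x$, then $t(X)\le t(A)$, and the $x$-optimality of $A$ gives $c(X)\ge c(A)=v+\delta$.

*(ii).* Since $F(r)\ge r$, chain 1 emits at least $(v/a)\cdot a=v$.

Chain 2 is infeasible if $y>\sigma$. Otherwise, let $H(r)=r$ on $[0,1]$ and $H=h$ on $[1,\sigma]$. The function $H$ is convex, satisfies $H(0)=0$, and is at most $F$ at every legal speed. In particular, $H(r)/r$ is nondecreasing. By Jensen's inequality, traversing chain 2 in time $t\le1$ emits at least
$$\frac ty\,H\!\left(\frac yt\right)\ge\frac{H(y)}y=Q(y).$$

*(iii).* We have $\theta a+(1-\theta)y=1$ and $\theta v+(1-\theta)=\ell$. So driving $C$ at speed 1 takes time $t_n\to1$, and its emission tends to $\ell$. If $t_n>1$, then $t_n\le\sigma$ for large $n$, and Lemma 3 restores feasibility at the cost of a factor $Q(t_n)\to1$. Also $\delta\to0$. None of this depends on the bundle sizes. □

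### D. Proof of Corollary 1

*(i).* Let $s_0=\min_{1<z\le\sigma}z^k/(z-1)$. Then $(J-1)s_0\le S\le Js_0$, so $R\sim bS=\Theta(J)$.

If $p<\sigma$, the identities $S=Jkp^{k-1}$ and $Jp^k=1+S(p-1)$ give $p=(1-1/S)k/(k-1)$. Hence $p$ is bounded away from 1 for large $J$. It follows that $g\le(p-a)/(p-1)$ stays bounded on $[p,\sigma]$. So does $K\le\sigma/(\sigma-1)$.

For $y=1+z\in[1,p]$,
$$\frac1{g(y)}=1-\frac{b(S-1)z}{(1+Sz)(z+b)} .$$
For $z>0$,
$$\frac{(1+Sz)(z+b)}z=1+Sb+Sz+\frac bz\ge(1+\sqrt{Sb})^2,$$
with equality at $z=\sqrt{b/S}$. This point lies in $[0,p-1]$ for large $J$. Hence, for large $J$,
$$\Gamma=\frac{(1+\sqrt{Sb})^2}{1+2\sqrt{Sb}+b}\sim\frac{\sqrt{Sb}}2\sim\frac{\sqrt R}{2}.$$

*(ii).* The classes increase with $\rho$, and $a\to0$ as $\rho\to\infty$. By continuity, the suprema are the values of $R$ and $\Gamma$ at $a=0$. For large $\sigma$, the numbers $S$ and $p<\sigma$ no longer depend on $\sigma$, and $K\to1$. So it suffices to minimize
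$$\frac1{g(y)}=1-\frac1y+\frac1{h(y)}.$$

The derivative has the sign of $Q^2-h'$. This equals $Q^2-S$ on $[1,p]$ and $Q(Q-k)$ beyond $p$. The function $Q$ is increasing, with $Q(1)=1$ and $Q(p)=S/k$.

If $S\ge k^2$, the sign changes once, at $Q=\sqrt S$. There $y=1+1/\sqrt S$ and $g=(1+\sqrt S)/2$.

If $S\le k^2$, the sign changes once, at $Q=k$. There $y=(k/J)^{1/(k-1)}$ and $1/g=1-(1-1/k)/y$.

*(iii).* The values follow from (ii) with $S=k$. The stated rates have bounded growth with $J=1$, so only the lower bounds need proof.

In Sec. V-C, take $x=(k-1)/y$. Replace the rates of types 1 and 2 by
$$\frac{r^k}y+\Bigl(\frac va-\frac1y\Bigr)r\qquad\text{and}\qquad\frac{r^k}y .$$
For both types, the derivative of $(f^e(r)+x)/r$ is $(k-1)(r^k-1)/(yr^2)$. So speed 1 is again the unique minimizer at price $x$, and the emissions at speed 1 are unchanged. The proofs of membership and of parts (i) and (iii) of Lemma 5 thus still apply.

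A feasible plan now emits at least $v-a$ on chain 1. By Jensen's inequality, it emits at least $y^{k-1}$ on chain 2. Let $n\to\infty$ and then $a\to0$, so that $v\to k$, while $\ell=k-(k-1)/y$.

Letting $y\downarrow1$ gives the ratio $k$ for DH. Choosing $y=k^{1/(k-1)}$ gives $k/\ell$ for RH and for the duality gap, and $k/\ell$ equals (1). □
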